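# THE PRICE OF LEARNING A SCALE-MIXTURE COVARIANCE IN GAUSSIAN PROCESS PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixing Matérn kernels over their rate produces Gaussian processes with long memory, but the mixing law is usually chosen for convenience. We ask what it costs to leave this law unspecified. The cost, or *price*, is the minimax expected excess of the total log loss on $n$ noisy observations over that of an oracle who knows the covariance. We work in fixed dimension, with the signal variance bounded above, and the noise variance and distances bounded on both sides, by powers of $n$. For every such design, we bound the price above and below by two versions of one integral, which counts separated pairs of sites at each distance. The bounds match for evenly spread sites on a compact connected Ahlfors regular set of dimension $s$, such as an interval, a cube or a sphere. There the price is $(1+o(1))(\log n)^3/(12\pi^2s)$ for every finite Matérn smoothness. It doubles when the sites are drawn independently from the regular measure on the set. For either design, it also doubles when the class is enlarged to all continuous isotropic covariances that are valid in every dimension. On a lattice, confining the mixing density to a fixed relative band around a gamma density lowers the leading term if and only if that gamma law has short memory. The results are information-theoretic: our optimal forecaster averages quasi-polynomially many Gaussian processes.

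## 1 INTRODUCTION

Gaussian processes (GPs) are used to forecast time series, to interpolate spatial data and to give temporal structure to deep generative models (Rasmussen & Williams, 2006; Zhu et al., 2023). In each case the predictions depend on a covariance kernel that is rarely known. Its behavior at short distances determines the roughness of the process, and its decay at long distances determines the memory.

Scale mixtures allow these two features to be chosen separately. Superpositions of Ornstein–Uhlenbeck processes can have polynomially decaying correlations (Iglói & Terdik, 1999; Barndorff-Nielsen, 2001), and discretizing a mixture leads to state-space inference (Hartikainen & Särkkä, 2010; Solin & Särkkä, 2014). Anonymous (2026) mix half-integer Matérn kernels with a gamma law. They approximate the resulting GAMMA covariance by a finite Markov model, use it as a latent prior in a variational autoencoder, and name adaptive mixing laws as future work.

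This raises a basic question. The gamma law gives a closed form, but data need not follow it. *How much predictive performance is lost if nothing is assumed about the mixing law?* The unknown is then infinite-dimensional, only one realization is observed, correlations may decay arbitrarily slowly, and the sites may be irregular.

Earlier work answers neighboring questions. A regular model with $k$ parameters costs $(k/2)\log n$ nats (Rissanen, 1984; Clarke & Barron, 1990), and sharp estimation rates are known for the three-parameter squared exponential model (Qaqish et al., 2026). Information-gain bounds measure the cost of learning the function when the kernel is given (Seeger et al., 2008; Janz et al., 2026). Sharp constants in nonparametric spectral estimation are available for equally spaced series with smooth spectra (Golubev, 1993; Efromovich, 1998). Nonparametric estimators of the mixing measure have been developed by Choi et al. (2013), Wang & Ghosh (2023) and Siriwardana et al. (2026). The last of these proves that a finitely supported maximum likelihood estimator exists.

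For long memory in discrete time, Song (2026) shows that approximating a given algebraic predictor to accuracy $\epsilon$ takes order $\log^2(1/\epsilon)$ states. The closest learning result is that of Rashidinejad et al. (2020), which builds on Hazan et al. (2017). It gives polylogarithmic squared-error regret against an unknown time-invariant Kalman filter, under conditions that include real closed-loop eigenvalues. We know of no published result giving the minimax price of an unknown mixing law or its dependence on the sites.

We determine this price, with its leading constant, for the standard designs. In fixed dimension and under the polynomial bounds of Section 2, we prove the following.

- For every design, the price lies between two explicit geometric integrals, up to $o((\log n)^3)$ (Theorem 1).
- The integrals match for evenly spread sites, and for independent random sites, on connected regular sets. The constants depend on the intrinsic dimension and are the same for all finite smoothness parameters (Theorem 2).
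- On a lattice we find the exact price of a fixed relative band around any gamma law. To leading order, the band is as hard as the whole class precisely when the gamma law has long memory (Theorem 3).
- The upper bound is attained by an average of mixtures with $O((\log n)^2)$ components each, and it extends to latent processes behind any known decoder (Corollary 1).

Section 2 defines the problem, Section 3 gives the general bounds, and Section 4 evaluates them. Section 5 treats gamma mixing and latent-variable models. All proofs are in the appendices.

## 2 BACKGROUND

Throughout, $L=\log n$ and $\log_+x=\log\max(x,1)$. The dimension $d$, the smoothness $\eta\in(0,\infty]$ and a constant $A\ge1$ are fixed.

**Scale mixtures.** Define a base kernel $\kappa$ and an angle $\theta$ by

$$\kappa(r)=\frac{2^{1-\eta}}{\Gamma(\eta)}r^\eta K_\eta(r),\quad\theta=\frac\pi2\quad(\eta<\infty),\qquad\qquad\kappa(r)=e^{-r^2},\quad\theta=\frac\pi4\quad(\eta=\infty).$$

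A finite measure $\nu$ on $[0,\infty)$ gives the covariance

$$R_\nu(r)=\int\kappa(\lambda r)\,\nu(d\lambda).$$

GAMMA is the case in which $\eta$ is a half-integer and $\nu$ is a multiple of the gamma law $\nu_{\alpha,\beta}(d\lambda)\propto\lambda^{\alpha-1}e^{-\beta\lambda}d\lambda$. A Matérn kernel is a scale mixture of any smoother one, so $\eta$ need only be an upper bound on the smoothness. For $\eta=\infty$, the functions $R_\nu$ are exactly the continuous isotropic covariances valid in every dimension (Schoenberg, 1938). These include all Matérn, rational quadratic and GAMMA kernels.

**Observations.** A *design* consists of known sites $x_1,\dots,x_n\in\mathbb R^d$ with

$$n^{-A}\le|x_a-x_b|\le n^A\qquad(a\ne b).\tag{1}$$

We observe $Y\sim\mathcal N(0,K)$, where $K_{ab}=R_\nu(|x_a-x_b|)+\tau^2\mathbf 1_{a=b}$. We consider a large and a small class of such laws:

$$\mathcal M_A=\{\nu([0,\infty))\le n^A,\ n^{-A}\le\tau^2\le n^A\},\qquad\mathcal M_0=\{\nu([0,\infty))=1,\ \tau=1\}.$$

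Neither restricts the shape or support of $\nu$. Both are invariant under dilation of the sites, so infill and increasing-domain sampling need not be distinguished.

**The price of a class.** A sequential probabilistic forecaster is the same thing as a joint law $Q$ for $Y$. By the chain rule, its expected excess negative log predictive density under $P$ is

$$\sum_{i=1}^n\mathbb E_P\log\frac{p(Y_i\mid Y_{1:i-1})}{q(Y_i\mid Y_{1:i-1})}=\mathrm{KL}(P\|Q),$$

in whatever order the sites are visited. The price of a class $\mathcal M$ is its minimax redundancy,

$$\mathcal R(\mathcal M)=\inf_Q\sup_{P\in\mathcal M}\mathrm{KL}(P\|Q).$$

We use two standard facts (Haussler & Opper, 1997; Yang & Barron, 1999). If every $P\in\mathcal M$ satisfies $\mathrm{KL}(P\|P_i)\le1$ for one of $m$ laws $P_i$, then their uniform mixture shows that $\mathcal R(\mathcal M)\le\log m+1$. If a random parameter $z$ selects a law in $\mathcal M$, then $\mathcal R(\mathcal M)$ is at least the mutual information $\mathrm{MI}(z;Y)$.

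## 3 THE SCALE INTEGRAL OF A DESIGN

Call a site $x_a$ *$(r,\rho)$-active* if some other site $x_b$ satisfies

$$re^{-\rho}\le|x_a-x_b|\le re^\rho.$$

Let $N(r,\rho)$ be the largest size of a set of $(r,\rho)$-active sites with mutual distances at least $r$. It counts the separate places in which the design measures the covariance near lag $r$. The *scale integral* is

$$\mathcal S(\rho)=\int_0^\infty\big(\log_+N(r,\rho)\big)^2\,\frac{dr}r.$$

It is nondecreasing in $\rho$, and by (1) it is $O(L^3)$ for $\rho\le L$.

**Theorem 1 (Price of an unknown mixing law).** *Fix $d$, $\eta$ and $A$. As $n\to\infty$, uniformly over designs satisfying (1),*

$$\frac{\mathcal S(L^{-2})}{8\pi\theta}-o(L^3)\ \le\ \mathcal R(\mathcal M_0)\ \le\ \mathcal R(\mathcal M_A)\ \le\ \frac{\mathcal S(L^{3/4})}{8\pi\theta}+o(L^3).$$

Appendix A proves the upper bound and Appendix B the lower bound. In particular, on any such design a single forecaster comes within $O(L^3/n)$ nats per observation of the oracle, whatever the memory of the process. The two integrals differ only in how closely a distance must approach $r$ in order to be counted.

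The constant has a simple interpretation. As a function of $v=\log r$, a mixture is analytic in a strip of half-width $\theta$. An oscillation of frequency $\xi$ in $v$ can therefore have amplitude about $e^{-\theta|\xi|}$, while $N$ separated pairs give accuracy about $N^{-1/2}$. Adding the logarithms of these signal-to-noise ratios suggests

$$\int\Big(\tfrac12\log N-\theta|\xi|\Big)_+\frac{d\xi}{2\pi}=\frac{(\log N)^2}{8\pi\theta}$$

nats per unit of $v$.

The proof has to obtain this number without a periodogram and without decay of correlations. For the upper bound, we match a few moments in each band of rates, so that the error from that band has low rank on any design. For the lower bound, we recover the covariance from coarse scales to fine ones. Once the coarse scales are known, strongly dependent pairs turn out to be as informative as independent ones, up to a constant factor (Lemma 3).

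## 4 EXACT PRICES FOR EVENLY SPREAD AND RANDOM SITES

A compact set $E\subset\mathbb R^d$ is *Ahlfors $s$-regular*, for $s>0$, if it carries a probability measure $\mu$ with

$$C^{-1}r^s\le\mu(\{y:|y-x|\le r\})\le Cr^s\qquad(x\in E,\ 0<r\le1).$$

Connected examples include cubes, compact connected smooth submanifolds and the Sierpiński gasket. Sites in $E$ are *evenly spread* if, for fixed $c,C>0$, their mutual distances are at least $cn^{-1/s}$ and every point of $E$ lies within $Cn^{-1/s}$ of a site.

**Theorem 2 (Exact prices).** *Let $E$ be a fixed compact, connected, Ahlfors $s$-regular set, and let $\mathcal M_0\subset\mathcal M\subset\mathcal M_A$. Then $\mathcal R(\mathcal M)/(\log n)^3$ converges to the following limit.*

| Sites | Matérn mixtures, $\eta<\infty$ | Squared exponential mixtures, $\eta=\infty$ |
|---|---|---|
| Evenly spread in $E$ | $\dfrac1{12\pi^2s}$ | $\dfrac1{6\pi^2s}$ |
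| Independent with law $\mu$ | $\dfrac1{6\pi^2s}$ | $\dfrac1{3\pi^2s}$ |

*For random sites, the price is computed given the sites and the convergence is in probability.*

Appendix C contains the proof. For a time series whose sampling gaps are bounded above and below, an arbitrary Matérn mixture thus costs $(1+o(1))(\log n)^3/(12\pi^2)$ nats in total.

The leading term does not depend on the finite smoothness, the ambient dimension, or whether the signal and noise variances are known. It jumps at $\eta=\infty$ because the strip of analyticity is halved. Random sites double it because they contain close pairs at all distances from $n^{-2/s}$ to $n^{-1/s}$. The oracle exploits the covariance at those distances, and the forecaster has to learn it.

## 5 GAMMA MIXING AND LATENT-VARIABLE MODELS

One might suspect that the price is caused by exotic mixing laws. The next result shows that small departures from GAMMA can already produce all of it. For $0<b<1$, let $\mathcal G_{\alpha,\beta,b}\subset\mathcal M_0$ consist of the models with

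$$(1-b)\,\nu_{\alpha,\beta}\le\nu\le(1+b)\,\nu_{\alpha,\beta}.$$

**Theorem 3 (Price near a gamma law).** *Fix $\alpha,\beta>0$ and $0<b<1$. On the lattice $\{1,\dots,D\}^d$, with $n=D^d\to\infty$,*

$$\mathcal R(\mathcal G_{\alpha,\beta,b})=(1+o(1))\,\frac{(\log n)^3}{24\pi\theta\,\max\{d,\,2\alpha-d\}}.$$

The gamma mixture decays like $r^{-\alpha}$, so it has long memory, meaning a nonintegrable covariance, exactly when $\alpha\le d$. In that range, knowing the mixing density to within one percent saves nothing to leading order. For $\alpha>d$ it reduces the price by the factor $d/(2\alpha-d)$.

The upper bound is also compatible with finite Markov representations and with decoders.

**Corollary 1.** *Assume (1).*

*(i) The upper bound in Theorem 1 is attained by a uniform mixture of GP laws whose mixing measures have $O(L^2)$ atoms each. If $d=1$ and $\eta$ is a half-integer, each is a linear Gaussian state-space model of dimension $O(L^2)$.*

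*(ii) Suppose that data are generated through a known conditional law from $m$ independent latent vectors with unknown laws in $\mathcal M_A$. The price of the resulting class is at most $m\,\mathcal R(\mathcal M_A)$.*

In (ii) the decoder may be nonlinear and non-Gaussian, and the white-noise term plays the role of a small latent jitter. Both results of this section are proved in Appendix D.

## 6 CONCLUSION

Under polynomial bounds on the variances and distances, leaving the mixing law unspecified costs $O((\log n)^3)$ nats in fixed dimension. For evenly spread and random sites on connected regular sets we have found the exact leading term. On a lattice it is already attained near every long-memory gamma law.

Three questions remain open here. Our forecaster averages $\exp(O(L^3))$ GPs, and we do not show that its constant can be attained in polynomial time. The results are asymptotic, and the lower-order terms may matter at practical sample sizes. Finally, the two integrals in Theorem 1 can differ when the set of distances has many gaps, and we do not determine the price in that case.

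## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It contains no experiments.

## A PROOF OF THE UPPER BOUND IN THEOREM 1

In all appendices $n$ is large. Constants may depend on the fixed parameters, but not on $n$, the design or $\nu$.

For an interval $I$, let $W_I$ be the convolution of $\mathbf 1_I$ with the standard normal density. It is entire, and for real $v,y$,

$$|W_I(v+iy)|\le e^{y^2/2}W_I(v),\qquad|W_I(v)-\mathbf 1_I(v)|\le e^{-\mathrm{dist}(v,\partial I)^2/2}.\tag{2}$$

Let $\mathcal H_\vartheta$ be the space of functions that are holomorphic and bounded on $|\mathrm{Im}\,v|\le\vartheta$ and real on $\mathbb R$, with the supremum norm over the strip.

In this appendix we fix $0<\vartheta<\theta$ and put $B=L^{2/3}$.

### A.1 Entropy of one band

The following is a localized form of the entropy bound of Kolmogorov & Tikhomirov (1959).

**Lemma 1.** *Let $I$ be an interval of length $B+O(\log L)$, and let $0\le t=O(L)$. The unit ball of $\mathcal H_\vartheta$ can be divided into at most*

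$$\exp\Big\{\frac{Bt^2}{2\pi\vartheta}+o(BL^2)\Big\}$$

*classes, within each of which functions differ by at most $e^{-t}$ on $I$. The class of a function is determined by $O(BL)$ real linear functionals.*

*Proof.* Enlarge $I$ by $L^{3/5}$ on each side, to an interval $I'$ of length $T=(1+o(1))B$. For $g$ in the unit ball, set

$$G(v)=\sum_{l\in\mathbb Z}(gW_{I'})(v+lT).$$

The translates of $W_{I'}$ sum to one on $\mathbb R$. By (2), $G$ is bounded by a constant on the strip, and $|G-g|\le2e^{-L^{6/5}/2}$ on $I$. Shifting the contour shows that the Fourier coefficients of $G$ satisfy $|G_k|\le Ce^{-2\pi\vartheta|k|/T}$. Also $G_{-k}=\overline{G_k}$.

Let $t'=t+3\log L$ and $k_0=\lceil Tt'/(2\pi\vartheta)\rceil$. Classify $g$ by rounding the real and imaginary parts of $G_0,\dots,G_{k_0}$ to multiples of $e^{-t'}$. Two functions in one class differ on $I$ by at most

$$C(k_0+T)e^{-t'}+4e^{-L^{6/5}/2}\le e^{-t}.$$

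The logarithm of the number of classes is at most

$$2\sum_{k=0}^{k_0}\Big(t'-\frac{2\pi\vartheta k}T+C\Big)=\frac{Tt'^2}{2\pi\vartheta}+O(TL).\qquad\square$$

### A.2 A finite signature for each model

Write $\kappa(|x|)=\int_{\mathbb R^d}e^{i\zeta\cdot x}\varphi(|\zeta|)\,d\zeta$. Here $\varphi(\omega)$ is a positive multiple of $(1+\omega^2)^{-\eta-d/2}$, or of $e^{-\omega^2/4}$ when $\eta=\infty$. For a function $g$, let $K[g]$ be the matrix with entries $\int e^{i\zeta\cdot(x_a-x_b)}g(|\zeta|)\,d\zeta$. If $g\ge0$, then $K[g]\succeq0$.

Call a number, or a matrix entrywise, *negligible* if it is $O(n^{-A-3})$. Since $K\succeq n^{-A}I$, a negligible matrix $X$ satisfies

$$\|K^{-1/2}XK^{-1/2}\|_F=O(n^{-2}).\tag{3}$$

Put $a_j=e^{jB}$. Cover $[n^{-C_0},n^{C_0}]$ by the $O(L/B)$ bands $[a_j,a_{j+1})$ that meet it. We have $1-\kappa(r)\le Cr^c$ for some $c>0$, and $\kappa$ decays exponentially. Hence, for $C_0$ large and up to negligible matrices, the rates below the bands contribute their total mass times $\mathbf 1\mathbf 1^\top$ to $K$, and those above contribute their total mass times $I$.

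Let $\nu_j$ be the restriction of $\nu$ to band $j$, and define

$$f_j(\omega)=\int\lambda^{-d}\varphi(\omega/\lambda)\,\nu_j(d\lambda),\qquad\Omega_j=La_{j+1},\qquad F=n^{-C_1}+\sum_jf_j.$$

Choose $C_1$ so large that $K[n^{-C_1}\mathbf 1_{[0,\Omega_j]}]\preceq n^{-A}I$ for all $j$. Then

$$K\succeq K[F\mathbf 1_{[0,\Omega_j]}]\quad\text{for every }j.\tag{4}$$

The function $F$ is nonincreasing, and $|\log F|=O(L)$. Put

$$H_j=\lceil\log F(a_j)\rceil,\qquad h_j=\lfloor\log F(\Omega_j)\rfloor,\qquad\Delta_j=H_j-h_j\ge0.$$

Since $\Omega_j\le a_{j+2}$, telescoping gives

$$\sum_j\Delta_j=O(L).\tag{5}$$

For small $c_0>0$, $\varphi$ is holomorphic and bounded on the sector $\{-c_0+z:|\arg z|\le\vartheta\}$. This sector is convex and contains $0$, so it is mapped into itself by multiplication by $a_j/\lambda\le1$. Therefore $g_j(v)=f_j(a_j(e^v-c_0))$ belongs to $\mathcal H_\vartheta$, and

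$$\|g_j\|\le C\int\lambda^{-d}\,\nu_j(d\lambda)\le\frac{C}{\varphi(1)}f_j(a_j)\le C'e^{H_j}.\tag{6}$$

The range $0\le\omega\le\Omega_j$ corresponds to an interval in $v$ of length $B+O(\log L)$.

Call a site *relevant to band $j$* if another site lies at a distance in $[1/\Omega_j,L^2/a_j]$ from it. Let $M_j\le n$ be the least number of balls of radius $1/\Omega_j$ that cover the relevant sites. With $k_1=\lceil L\rceil$, set

$$\delta_j=L^{-1}\big(\max(M_j,1)\,(k_1+1)^d\big)^{-1/2}.$$

The *signature* of $(\nu,\tau)$ consists of the following data.

1. The integers $H_j$ and $h_j$.
2. The class of $g_j/(C'e^{H_j})$ in Lemma 1, with $t=t_j=\log(C'/\delta_j)+\Delta_j$.
3. The noise variance, the masses of $\nu$ below and above the bands, and the numbers below for $0\le k\le k_1$, all rounded to multiples of $n^{-A-4}$:
$$m_{jk}=\int_{|\zeta|\le\Omega_j}\Big(\frac{|\zeta|}{\Omega_j}\Big)^{2k}f_j(|\zeta|)\,d\zeta,\qquad\tilde m_{jk}=\int\Big(\frac\lambda{\Omega_j}\Big)^{2\eta+2k}\nu_j(d\lambda).$$

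The numbers $\tilde m_{jk}$ are omitted when $\eta=\infty$.

### A.3 Models with the same signature are close

Let $(\nu,\tau)$ and $(\nu',\tau')$ have the same signature. Put $e_j=(f_j-f_j')\mathbf 1_{[0,\Omega_j]}$.

*High frequencies are negligible.* If $\eta=\infty$, then $f_j$ and $f_j'$ have mass $O(n^Ae^{-cL^2})$ on $|\zeta|>\Omega_j$. If $\eta<\infty$, then for $\omega>\Omega_j$ and $\lambda$ in band $j$,

$$\lambda^{-d}\varphi(\omega/\lambda)=c\,\omega^{-d}\sum_{k\ge0}\binom{-\eta-d/2}k\Big(\frac\lambda\omega\Big)^{2\eta+2k}.$$

It follows that

$$\int_{|\zeta|>\Omega_j}|f_j-f_j'|\,d\zeta\le C\sum_{k\ge0}(1+k)^C\,|\tilde m_{jk}-\tilde m_{jk}'|.$$

The terms with $k\le k_1$ are controlled by item 3, and the rest by $\tilde m_{jk},\tilde m'_{jk}\le n^AL^{-2k}$. The sum is negligible. In both cases, $K[f_j]-K[f_j']-K[e_j]$ is negligible.

*Each band has small relative error.* By item 2, $|e_j|\le\delta_je^{h_j}\le\delta_jF$ on $[0,\Omega_j]$. By (4), the matrix $S_j=K^{-1/2}K[e_j]K^{-1/2}$ has operator norm at most $\delta_j$.

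*Each band has error of low rank.* Consider the entry of $K[e_j]$ for two sites at distance $r$. If $r\ge L^2/a_j$, it is negligible, because the corresponding entries of $K[f_j]$ and $K[f_j']$ are at most $n^A\kappa(L^2)$. If $r\le1/\Omega_j$, expand the exponential in its definition. The odd terms vanish, and the term of degree $2k$ is at most $|m_{jk}-m_{jk}'|/(2k)!$ in modulus. This entry is therefore negligible as well. So the rows of irrelevant sites are negligible.

For a relevant site $x_a$ in a covering ball with center $z$, replace $e^{i\zeta\cdot(x_a-z)}$ by its Taylor polynomial of degree $k_1$. Since $|\zeta||x_a-z|\le1$, each entry changes by at most $2n^A/k_1!$, which is negligible. After this change, the rows belonging to one ball span a space of dimension at most $(k_1+1)^d$.

Thus $K[e_j]$ differs negligibly from a matrix of rank at most $M_j(k_1+1)^d$. By (3) and the Eckart–Young theorem,

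$$\|S_j\|_F^2\le M_j(k_1+1)^d\delta_j^2+O(n^{-4})\le2L^{-2}.$$

Summing over the $O(L/B)$ bands, and using item 3 for the remaining terms, gives $\|K^{-1/2}(K-K')K^{-1/2}\|_F=o(1)$. The Kullback–Leibler divergence between the two Gaussian laws is therefore $o(1)$, uniformly.

### A.4 Counting signatures

Items 1 and 3 contribute $O(L^2)$ per band to the logarithm of the number of signatures, and hence $o(L^3)$ in total. Given item 1, item 2 contributes at most $\sum_jBt_j^2/(2\pi\vartheta)+o(L^3)$. Since $t_j=\frac12\log_+M_j+\Delta_j+O(\log L)$, equation (5) yields

$$\sum_jBt_j^2\le\frac14\sum_jB(\log_+M_j)^2+O(BL^2).$$

Let $r\in[1/a_{j+1},1/a_j]$. Every site relevant to band $j$ is $(r,L^{3/4})$-active. These sites can therefore be covered by $N(r,L^{3/4})$ balls of radius $r$, and each such ball by $e^{O(B)}$ balls of radius $1/\Omega_j$. Hence $\log_+M_j\le\log_+N(r,L^{3/4})+O(B)$. Integrating over $r$ and summing over $j$,

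$$\sum_jB(\log_+M_j)^2\le\mathcal S(L^{3/4})+O(BL^2).$$

The uniform mixture of one model from each signature now gives

$$\mathcal R(\mathcal M_A)\le\frac{\mathcal S(L^{3/4})}{8\pi\vartheta}+o(L^3).$$

Since $\mathcal S(L^{3/4})=O(L^3)$ uniformly, we may let $\vartheta\uparrow\theta$. $\square$

## B PROOF OF THE LOWER BOUND IN THEOREM 1

Now fix $\vartheta>\theta$ and a small $\varepsilon>0$. A *block* is an interval $I$ of length $\varepsilon L$ on the axis $v=\log r$. Write $I^+$ for its enlargement by $2\varepsilon^2L$ on each side.

### B.1 Three lemmas

The first lemma produces a prescribed perturbation of the covariance on one block.

**Lemma 2.** *Fix $C_2>0$ and let $I$ be a block. There is a linear map taking $G\in\mathcal H_\vartheta$ to a real function $U$ on $I^+$, with $\sup|U|\le CL\|G\|$, such that*

$$\int_{I^+}\kappa(e^{-y}r)\,U(y)\,dy=\begin{cases}G(\log r)+O(n^{-C_2}\|G\|),&\mathrm{dist}(\log r,I)\le1,\\O(n^{-C_2}\|G\|),&r=0\ \text{ or }\ \log r\notin I^+.\end{cases}$$

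*Proof.* Assume $\|G\|=1$. Let $I'$ be $I$ enlarged by $\varepsilon^2L$ on each side, and let $\Phi=GW_{I'}$. The transform $\tilde\Phi(u)=\int\Phi(v)e^{uv}dv$ is entire. Fix $M>1$. For $u=\sigma+i\xi$ with $|\sigma|\le M$, moving the contour to $\mathrm{Im}\,v=\pm\vartheta$ and using (2) gives

$$|\tilde\Phi(u)|\le C_ML\,e^{-\vartheta|\xi|}\max_{v\in I'}e^{\sigma v}.$$

For $\sigma>0$, the Mellin transform of the base kernel is

$$\tilde\kappa(u)=\int_0^\infty\kappa(r)r^{u-1}dr=\begin{cases}2^{u-1}\Gamma(u/2)\Gamma(u/2+\eta)/\Gamma(\eta),&\eta<\infty,\\\frac12\Gamma(u/2),&\eta=\infty.\end{cases}$$

Its reciprocal is entire. By Stirling's formula, $|1/\tilde\kappa(u)|\le C_M(1+|\xi|)^{C_M}e^{\theta|\xi|}$ for $|\sigma|\le M$. Since $\vartheta>\theta$, the integral

$$U(y)=\frac1{2\pi}\int_{\mathbb R}\frac{\tilde\Phi(\sigma+i\xi)}{\tilde\kappa(\sigma+i\xi)}\,e^{-(\sigma+i\xi)y}\,d\xi$$

converges, is real, and does not depend on $\sigma$. Choosing $\sigma\in\{0,\pm M\}$ gives

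$$|U(y)|\le C_ML\,e^{-M\,\mathrm{dist}(y,I')}.$$

Comparing transforms on the line $\sigma=1$ shows that $\int_{\mathbb R}\kappa(e^{v-y})U(y)\,dy=\Phi(v)$. Because $0\le\kappa\le1$, restricting this integral to $I^+$ changes it by $O(Ln^{-M\varepsilon^2})$. Take $M$ large and apply (2) to $\Phi$. The case $r=0$ follows by continuity. $\square$

The second lemma takes the place of a mixing condition. Its estimator uses a Hadamard square, as in the variance estimators of Rao (1970).

**Lemma 3.** *Let $Z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$, with $\Sigma_{aa}\le1$ for all $a$. Suppose that the off-diagonal entries of $\Sigma$ are known to within $N^{-2}$. Then $N^{-1}\mathrm{tr}\,\Sigma$ can be estimated with mean squared error at most $C/N$, for an absolute constant $C$.*

*Proof.* Let $\Sigma^\circ$ be the symmetric matrix with the known approximate off-diagonal entries and with diagonal entries $2$. By diagonal dominance, $\Sigma\preceq\Sigma^\circ$. Put

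$$T=(I+\Sigma^\circ/8)^{-1}=I-\Pi.$$

Then $0\preceq\Pi\preceq\Sigma^\circ/8$, so $\Pi_{aa}\le1/4$. Writing $\odot$ for the entrywise product, the Schur product theorem gives

$$T\odot T=I-2\,\mathrm{diag}(\Pi)+\Pi\odot\Pi\succeq I/2.$$

Let $y=N^{-1}(T\odot T)^{-1}\mathbf 1$ and $\Lambda=T\,\mathrm{diag}(y)\,T$. Then $\Lambda_{aa}=1/N$ and $\|\Lambda\|_F\le|y|\le2/\sqrt N$. The estimator

$$Z^\top\Lambda Z-\sum_{a\ne b}\Lambda_{ab}\Sigma^\circ_{ab}$$

has bias at most $\|\Lambda\|_F/N$. Since $T\Sigma T\preceq T\Sigma^\circ T\preceq8I$, its variance is

$$2\|\Sigma^{1/2}\Lambda\Sigma^{1/2}\|_F^2\le2\|T\Sigma T\|_{\mathrm{op}}^2\,|y|^2\le512/N.\qquad\square$$

The third lemma supplies many distinguishable perturbations. The use of Blaschke products and Green energy comes from the theory of widths of analytic functions (Widom, 1972; Fisher & Micchelli, 1980).

**Lemma 4.** *Let $I$ be a block and let $q:I\to[0,L]$ be measurable. There are $k=O(L^2)$ points $c_1<\dots<c_k$ in $I$ with $q(c_i)>0$, and functions $G_1,\dots,G_k\in\mathcal H_\vartheta$ of norm at most $\sqrt2$, such that for all probability measures $\mu_i$ on $[c_i-2L^{-2},c_i+2L^{-2}]$,*

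$$\log\Big|\det\Big(\int G_a\,d\mu_i\Big)_{i,a}\Big|+\sum_iq(c_i)\ \ge\ \frac1{2\pi\vartheta}\int_Iq^2-O(L^2\log L).$$

*Proof.* Let $\gamma=\pi/(4\vartheta)$ and $g(x)=-\log\tanh(\gamma|x|)$. Then $\int_{\mathbb R}g=\pi^2/(4\gamma)=\pi\vartheta$. Put $\psi=q/(\pi\vartheta)$. Let $\Psi$ be its cumulative integral from the left endpoint of $I$, with generalized inverse $\Psi^{-1}$.

For $u\in(0,1)$, take $c_i=\Psi^{-1}(i-1+u)$ for all $i\ge1$ with $i-1+u<\int\psi$. There are $O(L^2)$ such points, and their spacings are at least $\pi\vartheta/L$. The average of $\sum_iq(c_i)$ over $u$ is $\int q\psi$, and for almost every $u$ all the $q(c_i)$ are positive. We may therefore choose $u$ with this positivity and with

$$\sum_iq(c_i)\ge\frac1{\pi\vartheta}\int q^2.\tag{7}$$

For $l\ge i+2$, we have $g(c_l-c_i)\le g(v'-v)$ on the rectangle $[c_i,c_{i+1}]\times[c_{l-1},c_l]$. These rectangles have disjoint interiors, lie in $\{v\le v'\}$, and have unit mass under $\psi\otimes\psi$. Each adjacent pair of points contributes $O(\log L)$. Young's inequality now gives

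$$\sum_{i<l}g(c_l-c_i)\le\frac12\iint g(v-v')\psi(v)\psi(v')\,dv\,dv'+O(k\log L)\le\frac1{2\pi\vartheta}\int q^2+O(L^2\log L).\tag{8}$$

Define

$$G_a(v)=\mathrm{sech}\,\gamma(v-c_a)\prod_{l<a}\tanh\gamma(v-c_l).$$

On the strip, the first factor is bounded by $\sqrt2$ and the others by $1$. The product $G_a(v)\prod_l\cosh\gamma(v-c_l)$ equals $e^{-(k-1)\gamma v}$ times a polynomial of degree at most $k-1$ in $e^{2\gamma v}$. By Vandermonde's formula,

$$\det\big(G_a(v_i)\big)=C(c_1,\dots,c_k)\,\frac{\prod_{i<l}\sinh\gamma(v_l-v_i)}{\prod_{i,l}\cosh\gamma(v_i-c_l)}.$$

At $v_i=c_i$ the matrix is triangular, with determinant $\exp\{-\sum_{i<l}g(c_l-c_i)\}$.

Now move each $v_i$ by at most $2L^{-2}$. This preserves the sign of the determinant. It changes the logarithm of each $\cosh$ factor by $O(L^{-2})$, and that of each $\sinh$ factor by $O(L^{-2}(1+L/(l-i)))$. The total change is $O(L^2)$. By multilinearity, $\det(\int G_a\,d\mu_i)$ is an average of these positive determinants. Combining this with (7) and (8) proves the lemma. $\square$

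### B.2 Recovering the covariance from coarse to fine scales

Take a bounded number of blocks $I_1,I_2,\dots$, ordered from left to right, whose enlargements have disjoint interiors. Put $r_j=\exp(\max I_j^+)$. A *probe of size $N$ at $v\in I_j$* consists of $N\ge1$ pairs of nonempty sets of sites, called clusters, with two properties:

- if $x$ and $x'$ lie in opposite clusters of one pair, then $|\log|x-x'|-v|\le2L^{-2}$;
- sites belonging to different pairs are more than $r_j$ apart.

**Proposition 1.** *Let $n^{-C}\le w_j\le1$ and $V_j\ge n^{-C}$, and fix $0<b<1$. Let $\nu_0$ be a probability measure under which $\log(1/\lambda)$ has density at least $w_jL^{-3/2}$ on $I_j^+$. Let $\mathcal M\subset\mathcal M_0$ be the class with $(1-b)\nu_0\le\nu\le(1+b)\nu_0$.*

*Let $q:\bigcup_jI_j\to[0,L]$ be measurable. Suppose that at every $v\in I_j$ with $q(v)>0$ there is a probe whose size satisfies $w_j\sqrt N/V_j\ge e^{q(v)}$, and for which the average of $Y$ over each cluster has variance at most $V_j$ throughout $\mathcal M$. Then*

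$$\mathcal R(\mathcal M)\ge\frac1{2\pi\vartheta}\int q^2-O(L^2\log L).$$

*Proof.* Apply Lemma 4 in each block, obtaining points $c_{ji}$ and functions $G_{ja}$. Let the variables $z_{ja}$ be independent and uniform on $[-1,1]$. Let $U_j$ be the function that Lemma 2, with $C_2$ large, assigns to

$$w_jL^{-5}\sum_az_{ja}G_{ja}.$$

Add $\sum_jU_j(y)\,dy$ to the law of $y=\log(1/\lambda)$ under $\nu_0$. Since $|U_j|=O(w_jL^{-2})$, this changes the measure by a factor $1+O(L^{-1/2})$. By the case $r=0$ of Lemma 2, the new total mass is $1+O(n^{-C_2})$. After normalization we obtain a measure $\nu_z$ in the class.

Write $z_j$ for the variables of block $j$ and $z_{>j}$ for those of the later blocks. Lemma 2 gives two facts. First, at all distances greater than $r_j$, the covariance $R_{\nu_z}$ is determined by $z_{>j}$ up to $O(n^{-C_2})$. Second, for $\mathrm{dist}(v,I_j)\le1$,

$$R_{\nu_z}(e^v)=R_{\nu_0}(e^v)+w_jL^{-5}\sum_az_{ja}G_{ja}(v)+O(n^{-C_2}).\tag{9}$$

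Fix $j$ and $i$, and take the probe at $c_{ji}$. Let $\bar Y_e$ and $\bar Y_e'$ be the two cluster averages in pair $e$. Consider the two vectors

$$\Big(\frac{\bar Y_e+\bar Y_e'}{2\sqrt{V_j}}\Big)_{e\le N},\qquad\Big(\frac{\bar Y_e-\bar Y_e'}{2\sqrt{V_j}}\Big)_{e\le N}.$$

Given $z$, each is Gaussian with variances at most $1$. For $C_2$ large, its off-diagonal covariances are determined by $z_{>j}$ to within $n^{-2}\le N^{-2}$. Apply Lemma 3 to both vectors and subtract. This estimates $N^{-1}\sum_e\mathrm{Cov}(\bar Y_e,\bar Y_e'\mid z)$ from $(Y,z_{>j})$, with mean squared error $O(V_j^2/N)$.

That average covariance equals $\int R_{\nu_z}(e^v)\,\mu_i(dv)$, where $\mu_i$ is a known probability measure supported within $2L^{-2}$ of $c_{ji}$. By (9), we obtain an estimator of

$$\ell_i=\sum_az_{ja}\int G_{ja}\,d\mu_i$$

with mean squared error at most $CL^{10}e^{-2q(c_{ji})}$.

The vector $\ell$ is an invertible linear image of $z_j$ and is independent of $z_{>j}$. Its differential entropy is $k\log2+\log|\det(\int G_{ja}\,d\mu_i)|$. Since Gaussian laws maximize entropy for a given second moment, its conditional entropy given $(Y,z_{>j})$ is at most $-\sum_iq(c_{ji})+O(k\log L)$. Lemma 4 therefore gives

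$$\mathrm{MI}(z_j;Y\mid z_{>j})\ge\frac1{2\pi\vartheta}\int_{I_j}q^2-O(L^2\log L).$$

By the chain rule, these terms sum to $\mathrm{MI}(z;Y)\le\mathcal R(\mathcal M)$. $\square$

### B.3 Completion of the proof

Cover $[-AL,AL]$ by the least possible number of adjacent enlarged blocks. The part of this interval outside the blocks themselves has length $O(\varepsilon L)$. Let $\log(1/\lambda)$ be uniform on $\bigcup_jI_j^+$ under $\nu_0$. Take $w_j=1$, $V_j=2$ and $b=1/2$, and use single sites as clusters.

For $v\in I_j$ and $r=e^v$, start with $N(r,L^{-2})$ active sites at mutual distances at least $r$. A greedy selection keeps a fraction at least $c(r/r_j)^d\ge cn^{-3\varepsilon d}$ of them, at mutual distances at least $4r_j$. Pair each selected site with a site that makes it active, which lies within distance $r_j$. The pairs form a probe at $v$.

Proposition 1 thus applies with

$$q(v)=\Big(\tfrac12\log_+N(e^v,L^{-2})-2\varepsilon dL\Big)_+.$$

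For this function, $\int q^2\ge\frac14\mathcal S(L^{-2})-C\varepsilon L^3$, where $C$ depends only on $A$ and $d$. Hence

$$\mathcal R(\mathcal M_0)\ge\frac{\mathcal S(L^{-2})}{8\pi\vartheta}-C\varepsilon L^3-O(L^2\log L).$$

Letting $n\to\infty$, and then $\varepsilon\downarrow0$ and $\vartheta\downarrow\theta$, completes the proof of Theorem 1. $\square$

## C PROOF OF THEOREM 2

Increasing $A$ enlarges $\mathcal M_A$, so we may assume $A\ge4/s$. By Theorem 1, it suffices to evaluate the two scale integrals. Write $r=e^{-y}$ and $r_0=\min(1,\mathrm{diam}\,E)/5$.

By regularity, a maximal $r$-separated subset of $E$ has size comparable to $r^{-s}$ for $r\le1$. By connectedness, for every $x\in E$ and $r\le r_0$ there is a point of $E$ at distance exactly $r$ from $x$. The scales $r>r_0$ contribute $O(L)$ to either integral.

**Evenly spread sites.** We have $N(r,L^{3/4})\le Cr^{-s}$ for $r\le r_0$, and this count vanishes when $y>L/s+L^{3/4}+C$.

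Conversely, let $L^3n^{-1/s}\le r\le r_0$. Every point of $E$ lies within $rL^{-2}/2$ of a site, so every site is $(r,L^{-2})$-active. The balls of radius $2r$ about a maximal $r$-separated set of sites cover $E$. Hence $N(r,L^{-2})\ge cr^{-s}$. Both integrals therefore equal

$$\int_0^{L/s}(sy)^2\,dy+o(L^3)=\frac{L^3}{3s}+o(L^3).$$

**Random sites.** Put $m(y)=\min(sy,\,2L-sy)$ on $[0,2L/s]$. The expected number of pairs of sites within distance $t$ is at most $Cn^2t^s$. Apply Markov's inequality at $t=e^{-l}$ for $0\le l\le\lceil3L/s\rceil$. With probability $1-O(1/L)$, the number of such pairs is at most $CL^2n^2t^s$ for all $t\le1$. In particular, (1) holds. Combining this with $N(r,\rho)\le Cr^{-s}$ gives, on the same event,

$$\mathcal S(L^{3/4})\le\int_0^{2L/s}m(y)^2\,dy+o(L^3)=\frac{2L^3}{3s}+o(L^3).$$

For the converse, fix $r\le r_0$. Choose at least $cr^{-s}$ points $z_l\in E$ that are $5r$-separated, and points $z_l'\in E$ with $|z_l-z_l'|=r$. The balls of radius $rL^{-2}/4$ about all these points are disjoint, and each has mass at least $c(rL^{-2})^s$. The count $N(r,L^{-2})$ is at least the number of indices $l$ for which both balls contain a site.

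Except with probability $e^{-cn}$, the sample can be coupled to contain a Poisson process of intensity $n\mu/2$. For that process, the number of such indices is a sum of independent indicators, with mean at least

$$cr^{-s}\min(1,\,nr^sL^{-2s})^2\ge cL^{-4s}e^{m(y)}.$$

If $m(y)\ge(4s+2)\log L$, Chernoff's bound shows that this number is at least half its mean, with probability at least $1-e^{-cL^2}$. For the other values of $y$, we have $m(y)^2=O((\log L)^2)$. Uniformly in $y\in[0,2L/s]$, therefore,

$$\mathbb E\Big(m(y)^2-\big(\log_+N(e^{-y},L^{-2})\big)^2\Big)_+=O(L\log L).$$

Integrating and applying Markov's inequality gives $\mathcal S(L^{-2})\ge2L^3/(3s)-o_P(L^3)$.

Dividing the two values $L^3/(3s)$ and $2L^3/(3s)$ by $8\pi\theta$ yields the table. $\square$

## D PROOFS OF THEOREM 3 AND COROLLARY 1

Put $d_\alpha=\max\{d,2\alpha-d\}$.

**Upper bound in Theorem 3.** After rescaling, the lattice is evenly spread in $[0,1]^d$. For $\alpha\le d$, the bound follows from Theorem 2, since $\mathcal G_{\alpha,\beta,b}\subset\mathcal M_0$.

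For $\alpha>d$, we modify item 2 of the signature for the bands with $\Omega_j\le1$. Throughout the class, $\nu([1,2])$ is bounded below, so $F\ge c$ on $[0,1]$. The first inequality in (6) gives $\|g_j\|\le a_j^{\alpha-d}e^{O(B)}$. Normalize $g_j$ by this bound, and require absolute accuracy $c\delta_j$, which is all that Section A.3 uses. Since $M_j\le C\max(1,n\Omega_j^d)$, Lemma 1 can be applied with

$$t_j=\tfrac12\big(L+d_\alpha\log a_j\big)_++O(B).$$

These bands contribute at most

$$\frac1{8\pi\vartheta}\int_0^\infty(L-d_\alpha v)_+^2\,dv+o(L^3)=\frac{L^3}{24\pi\vartheta d_\alpha}+o(L^3)$$

to the logarithm of the number of signatures.

Bands with $a_j>L^2$ have no relevant sites, so by (5) they contribute $o(L^3)$. Only $O(1)$ bands remain, and each contributes $O(BL^2)$. Let $\vartheta\uparrow\theta$.

**Lower bound in Theorem 3.** Fill $[\varepsilon L,(1/d-\varepsilon)L]$ with adjacent enlarged blocks, leaving a remainder of length $O(\varepsilon L)$. Take $\nu_0=\nu_{\alpha,\beta}$. On $I_j^+$, the density of $\log(1/\lambda)$ is at least $cr_j^{-\alpha}$, so we may take $w_j=r_j^{-\alpha}$.

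For $v\in I_j$ and $r=e^v$, form a pair from a lattice cube of side $\lfloor rL^{-3}\rfloor$ and its translate by $\lfloor r\rfloor$ along the first axis. Copies of this pair at spacing $\lceil4r_j\rceil$ form a probe of size at least $cnr_j^{-d}$.

Throughout the class, $R_\nu(h)\le C(1+h)^{-\alpha}$. The average of $Y$ over a cube of side $l\le D$ therefore has variance at most $CL\,l^{-\min(\alpha,d)}$. We may take $V_j=r_j^{-\min(\alpha,d)}n^{C\varepsilon}$, with $C$ independent of $\varepsilon$. Since $d+2\alpha-2\min(\alpha,d)=d_\alpha$, Proposition 1 applies with

$$q(v)=\Big(\tfrac12(L-d_\alpha v)-C'\varepsilon L\Big)_+.$$

Here $\int q^2\ge L^3/(12d_\alpha)-O(\varepsilon L^3)$. Letting $n\to\infty$, and then $\varepsilon\downarrow0$ and $\vartheta\downarrow\theta$, gives the matching bound $(1-o(1))L^3/(24\pi\theta d_\alpha)$. $\square$

**Proof of Corollary 1.** (i) Fix a model. Its signature and total mass are determined by $\tau$ and by the integrals against $\nu$ of $O(L/B)\cdot O(BL)=O(L^2)$ bounded measurable functions. For any finite measure and any $k$ integrable functions, there is a nonnegative measure with at most $k$ atoms and the same $k$ integrals (Richter, 1957). Each signature therefore has a representative with $O(L^2)$ atoms. When $d=1$ and $\eta=p+\frac12$, each atom has a state-space realization of dimension at most $p+1$ (Hartikainen & Särkkä, 2010).

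(ii) Take the $m$-fold product of a forecaster for $\mathcal M_A$ and pass it through the known conditional law. Kullback–Leibler divergence is additive over the independent latent vectors and cannot increase under this operation. Taking the infimum over forecasters proves the claim. $\square$
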